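# Minimax Regret in Kernel-Based Nonlinear Control Is Independent of the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernelized nonlinear regulator is a standard model for learning to control: the next state in $\mathbb R^p$ is an unknown linear function of $d$ known nonlinear features, plus Gaussian noise. Its minimax regret has remained open. With $T$ episodes of length $H$ and total reward in $[0,1]$, the original upper bound is $\tilde O(\sqrt{Hd(d+p+H)T})$, while linear bandits give the lower bound $\Omega(d\sqrt T)$. We ask: *does a learner have to pay for the dimension of the state?* We show that it does not. With $A$ actions, possibly infinitely many, and for large $T$, the minimax regret is $\tilde\Theta(\sqrt{dT\min\{d,H\log A\}})$. No term of our upper bound depends on $p$, even logarithmically. The main tool is a confidence interval for unbiased samples. Their estimation error is Gaussian, so it can replace part of the process noise in the learned model.

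## 1 INTRODUCTION

Model-based reinforcement learning (RL) in continuous spaces often fits the dynamics by kernel ridge regression and plans in the fitted model. The Kernelized Nonlinear Regulator (KNR) of Kakade et al. (2020) makes this practice precise. The state evolves as $s'=W\phi(s,a)+\xi$, where $\phi$ is a known feature map, $W$ is unknown and $\xi$ is Gaussian. Neither the features nor the rewards need to be continuous.

Kakade et al. (2020) proved a regret bound of $\tilde O(\sqrt{Hd(d+p+H)T})$, in our normalization, and left sharp bounds as an open question. The state dimension $p$ appears because their algorithm estimates the whole vector $W\phi(s,a)$. General frameworks that cover the KNR also pay for the size of the model class, which has $dp$ parameters. Regressing value functions on $\phi$ does not avoid this cost, since expected values are not linear in $\phi$. To our knowledge, no regret bound polynomial in $d$ and $H$ and free of $p$ was known. We answer the following question: *what is the minimax regret of the KNR, and does it grow with the state dimension?*

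Our starting point is the work of Kayal et al. (2025) on reward-free kernel-based RL. They devote each episode to a single step, so as to collect *unbiased* samples, whose locations are independent of the transition noise. This costs extra episodes but gives narrower confidence intervals.

In the KNR, unbiased samples give more than a narrow interval. The random error of the predicted next state is exactly Gaussian, with a known covariance $\rho^2I$. If we *subtract* this covariance from the process noise of the learned model, the two sources of randomness add up to the true noise. The learned model then predicts the expectation of any fixed bounded function with an error that does not depend on $p$. This holds even when the model is far from the truth in total variation.

Such a model can only be applied to functions fixed before its data are collected, so it must be rebuilt often. We arrange for almost all of these models to be coarse and cheap. The resulting regret is

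$$\tilde O\Big(\sqrt{dT\min\{d,H\log A\}}+H^3d^3\Big),$$

and we prove a lower bound that matches the first term. With continuous actions the minimax regret is thus $\tilde\Theta(d\sqrt T)$ for large $T$, the same as for a linear bandit. The upper bound extends to general kernels through the information gain.

Section 2 formulates the problem and Section 3 describes the algorithm. Section 4 states the confidence interval, the upper bound and the lower bound as Theorems 1, 2 and 3. Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Kernelized Nonlinear Regulator

Let $\mathcal S=\mathbb R^p$, let $\mathcal A$ be an action set of size $A\in[2,\infty]$, and write $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$. Every episode starts at a fixed state $s_1$. For $h\in[H]$, the learner picks $a_h$, earns $r_h(z_h)$ and observes

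$$s_{h+1}=W\phi(z_h)+\xi_h,\qquad \xi_h\sim\mathcal N(0,I_p).$$

The noise vectors are independent. The rewards and the map $\phi:\mathcal Z\to\mathbb R^d$ are known. Any known nonsingular noise covariance reduces to this case by a change of coordinates. Infinite-dimensional features are treated in Corollary 2.

**Assumption 1.** We have $\|\phi(z)\|\le1$ for all $z$, and $\|W\|_{\rm op}\le B$ for a known $B>0$.

**Assumption 2.** Rewards are nonnegative, and $R_h:=\sum_{j=h}^H\sup_zr_j(z)$ satisfies $R_1\le1$.

Per-step rewards in $[0,1]$ are covered by dividing by $H$. We assume that maxima over actions are attained by measurable selections, which is automatic for finite $A$. For a function $V$ on $\mathcal S$, we write $[PV](z)$ and $[\mathbb VV](z)$ for its mean and variance under $\mathcal N(W\phi(z),I_p)$.

### 2.2 Regret

A policy is a sequence of maps $\pi_h:\mathcal S\to\mathcal A$. For functions $g=(g_h)_{h\in[H]}$ on $\mathcal Z$, define

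$$g[\pi]=\mathbb E_\pi\sum_{h=1}^Hg_h(z_h).$$

The same notation applies when $g_h$ does not depend on $h$. Let $\pi^\star$ maximize $r[\pi]$, and set $\operatorname{gap}(\pi)=r[\pi^\star]-r[\pi]\in[0,1]$. The regret of playing $\pi^1,\dots,\pi^T$ is $\mathcal R(T)=\sum_t\operatorname{gap}(\pi^t)$.

### 2.3 Information Gain

Let $\gamma\ge1$ be a known number such that

$$\log\det\Big(I+B^2HT\int\phi\phi^\top d\mu\Big)\le\gamma \tag{1}$$

for every finitely supported probability measure $\mu$ on $\mathcal Z$. This is the maximum information gain of Srinivas et al. (2010), without the factor $1/2$ and with fractional designs allowed. The left side is at most $d\log(1+B^2HT)$.

We also define $\mathcal C=\min\{A^H,|\phi(\mathcal Z)|\}$, which is assumed finite until Corollary 2. The notation $\tilde O$ hides factors polylogarithmic in $d,H,T,B$ and $1/\delta$. It never hides $p$.

## 3 ALGORITHM DESCRIPTION

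For a confidence level $\delta\in(0,1)$, set

$$c=10^{-3},\quad \alpha=\frac cH,\quad K=\lceil2\gamma\rceil,\quad J=\Big\lceil\tfrac12\log_2(1+B^2HT)\Big\rceil,\quad \iota=\Big\lceil\log\frac{6\,\mathcal CdHT^2}{\delta}\Big\rceil,$$

$$m_0=\frac{81\iota}{\alpha},\qquad m_1=600H^2K\iota,\qquad m_\epsilon=m_0+\Big\lceil\frac{81\iota}{cH\epsilon}\Big\rceil .$$

The algorithm maintains an *estimate* $Q=(Q_h)$ with $Q_h:\mathcal Z\to[0,R_h]$. Its values and gaps are

$$V_h(s)=\max_aQ_h(s,a),\qquad V_{H+1}=0,\qquad \Delta_h(s,a)=V_h(s)-Q_h(s,a).$$

It starts with $Q=0$ and $\epsilon=20$, and runs epochs as long as

$$\frac{22JKm_\epsilon}{\alpha\epsilon}\le T. \tag{2}$$

An epoch consists of an exploration phase followed by a planning phase. It ends by replacing $Q$ with the new estimate and halving $\epsilon$. Once (2) fails, the algorithm plays the greedy policy of $Q$. It halts whenever $T$ episodes have been used.

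### 3.1 Transition Models from Unbiased Samples

Both phases use a *cover*, which is a list of entries $(\pi^k,n_k,\omega_k)$. Each entry consists of a policy, a number of episodes and a function $\omega_k:\mathcal Z\to(0,1]$. A *pass* runs each $\pi^k$ for $n_k$ episodes. The cover comes with a regularizer $\lambda=1/(B^2m_\epsilon)$ and a matrix $\Lambda\succeq\lambda I$, which approximates the weighted Gram matrix of one pass. Define

$$\sigma^2(z)=\phi(z)^\top\Lambda^{-1}\phi(z),\qquad w=\min\{1,\sigma^2\},\qquad \omega=\min\{1,\sigma^{-2}\}. \tag{3}$$

> **Algorithm 1: Model$(m)$**
>
> 1. For $j=1,\dots,J$, run $m$ new passes, and let $I_j$ index their transitions $(z_i,s_i')$. Put $\phi_i=\phi(z_i)$ and $\kappa_i=\omega_k(z_i)$, where $k$ is the entry that produced transition $i$. Let $\hat\Lambda_j=\lambda I+\frac1m\sum_{i\in I_j}\kappa_i\phi_i\phi_i^\top$.
> 2. For a query $z$, set $y_0=\phi(z)$ and, for $j=1,\dots,J$,
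> $$\zeta_i=\frac{\kappa_i}{m}\phi_i^\top\Lambda^{-1}y_{j-1}\quad(i\in I_j),\qquad y_j=y_{j-1}-\hat\Lambda_j\Lambda^{-1}y_{j-1}.$$
> 3. Output the transition distribution
> $$\hat P(\cdot|z)=\mathcal N\Big(\sum_i\zeta_is_i',\ (1-\|\zeta\|^2)_+I_p\Big). \tag{4}$$

The weight $\zeta_i$ is determined before the noise of transition $i$ is drawn. This is the form of unbiasedness that we need, and it allows us to keep all $H$ transitions of an episode. The covariance in (4) is smaller than the true noise covariance, whereas a Bayesian predictive distribution would make it larger.

### 3.2 Planning Phase

Given a cover, one accurate model evaluates the old value functions at all steps. A separate coarse model for each step evaluates the change in value.

> **Algorithm 2: Planning Phase**
>
> 1. Let $\tilde P=\text{Model}(m_\epsilon)$ and $V'_{H+1}=0$.
> 2. For $h=H,\dots,1$, let $F_{h+1}=V'_{h+1}-V_{h+1}$, draw $\hat P_h=\text{Model}(m_0)$, and set
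> $$Q'_h=r_h+\Pi_{[0,R_{h+1}]}\big[\tilde PV_{h+1}+\hat P_hF_{h+1}\big],\qquad V_h'=\max_aQ_h'(\cdot,a).$$
> 3. Output $Q'$.

Here $\Pi$ denotes projection onto the interval, and $R_{H+1}=0$.

### 3.3 Exploration Phase

The cover is built by searching for policies that collect much uncertainty relative to their estimated suboptimality.

> **Algorithm 3: Exploration Phase**
>
> Start with an empty cover and $\Lambda=\lambda I$. Repeat the following round at most $K$ times.
>
> 1. Compute $w$ and $\omega$ from (3), and set $U_{H+1}=0$.
> 2. For $h=H,\dots,1$, draw $\hat P_h=\text{Model}(m_0)$ and set
> $$S_h=3w-\alpha\Delta_h+(1+2\alpha)\hat P_hU_{h+1},\qquad U_h=\min\{1,\max_aS_h(\cdot,a)\}.$$
> 3. If $U_1(s_1)\le\alpha\epsilon$, stop and output the cover.
> 4. Otherwise, let $\pi$ be greedy for $S$. Run a *pilot*: play complete episodes of $\pi$ until the sum of $w$ over all visited state-actions reaches $m_1$. Let $N$ be the number of episodes and $n=\lceil N/m_1\rceil$.
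> 5. Append $(\pi,n,\omega)$ to the cover. Add $\hat\Sigma=\frac nN\sum\omega(z)\phi(z)\phi(z)^\top$ to $\Lambda$, where the sum is over the state-actions of the pilot.

At every state some action has $\Delta_h=0$, so $U_h$ takes values in $[0,1]$.

### 3.4 Computational Complexity

Our results are statistical. Besides linear algebra, the algorithm performs $O(\gamma\log T)$ backward recursions in known Gaussian models. Such planning can be intractable for general features and rewards. Kakade et al. (2020) likewise assume a planning oracle, which in their case also optimizes over a confidence set of models.

## 4 ANALYSIS OF THE REGRET

### 4.1 Confidence Intervals

**Theorem 1 (Confidence Bounds).** Let $(\mathcal F_i)_{i=0}^n$ be a filtration and $s_i'=W\phi_i+\xi_i$, with $\|W\|_{\rm op}\le B$. Suppose that $\phi_i\in\mathbb R^d$ and $\zeta_i\in\mathbb R$ are $\mathcal F_{i-1}$-measurable, and that $\xi_i\sim\mathcal N(0,I_p)$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. Fix $z\in\mathcal Z$, a measurable $V:\mathbb R^p\to[0,1]$, $u\ge0$ and $\iota\ge2$. Let $\hat P$ be given by (4). With probability at least $1-2e^{-\iota}$, the condition

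$$\|\zeta\|\le u\quad\text{and}\quad B\Big\|\phi(z)-\sum_i\zeta_i\phi_i\Big\|\le u \tag{5}$$

implies

$$\big|[\hat PV](z)-[PV](z)\big|\le5u\sqrt{\iota\,[\mathbb VV](z)}+2\iota u^2. \tag{6}$$

**Proof sketch.** We complete the estimation error $\sum_i\zeta_i\xi_i$ to a Gaussian vector with covariance $u^2I$. Apart from a small shift, $\hat PV$ is a conditional expectation of the Ornstein–Uhlenbeck smoothing of $V$, evaluated at this vector. Gaussian hypercontractivity bounds its moments in every dimension. A $\chi^2$ bound handles the shift.

**Remark 1.** The reduction of the covariance is essential. Take $W=0$, average $n$ transitions from the same $z$, and let $V$ be the indicator of $\{\|s\|^2\le p+3\sqrt{2p}\}$. Then $PV\ge8/9$ by Chebyshev's inequality. A draw from the usual plug-in model has unconditional law $\mathcal N(0,(1+1/n)I_p)$. Its estimate of $PV$ therefore tends to zero when $p/n^2\to\infty$.

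**Corollary 1.** Whenever (6) holds, for every $\eta\in(0,1]$,

$$\big|[\hat PV](z)-[PV](z)\big|\le\eta\,[\mathbb VV](z)+\min\{1,9\iota u^2/\eta\}.$$

### 4.2 Regret Bounds

**Theorem 2.** Under Assumptions 1 and 2, with probability at least $1-\delta$, the algorithm of Section 3 satisfies

$$\mathcal R(T)=O\Big(\sqrt{J\gamma\iota T}+H^3J\gamma^2\iota\log(2T)\Big),$$

where the implied constant is absolute.

Rounding the features removes the requirement that $\mathcal C$ and $d$ be finite.

**Corollary 2.** Let $\phi$ take values in a Hilbert space of dimension $d\le\infty$. Suppose that $\phi(\mathcal Z)$ contains a $\delta/(BHT)$-net of itself with $N_\phi$ points. Run the algorithm on features rounded to this net, with $\mathcal C=\min\{A^H,N_\phi\}$ and with $\min\{d,N_\phi\}$ in place of $d$. Then the bound of Theorem 2 holds with probability at least $1-2\delta$. In particular, for finite $d$ and any action set,

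$$\mathcal R(T)=\tilde O\Big(\sqrt{dT\min\{d,H\log A\}}+H^3d^3\Big).$$

**Remark 2.** For kernels with $\log N_\phi=\tilde O(1)$, the bound is $\tilde O(\sqrt{\gamma T}+H^3\gamma^2)$. An example is a Matérn kernel applied to a bounded, fixed-dimensional summary of $z$. The bound of Kakade et al. (2020) is at least linear in the information gain times $\sqrt T$.

**Theorem 3.** Let $d\ge12$, $H\ge8$, $A\ge2$, $p\ge d$, $T\ge d^2$ and $B\ge(H+d)\sqrt{8d\log(2dHT^3)}$. There are a feature map and a reward $r_h=r:\mathcal Z\to[0,1/H]$ with the following property. For every learner there is a $W$, satisfying Assumption 1, for which

$$\mathbb E\,\mathcal R(T)\ge\frac1{500}\sqrt{dT\min\{d,H\log_2A\}}.$$

In this range of parameters, Corollary 2 with $\delta=1/T$ and Theorem 3 match up to logarithmic factors once $T\ge H^6d^4$.

## 5 CONCLUSION

We determined the minimax regret of the KNR for large $T$, up to logarithmic factors. It does not grow with the state dimension, and with continuous actions it does not grow polynomially with the episode length. Unbiased samples make this possible by turning estimation error into simulated process noise.

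The result requires Gaussian noise of known covariance and a fixed bounded reward. Kakade et al. (2020) also allow unbounded costs that change between episodes, which we do not cover. We do not claim that the additive term in Theorem 2 is optimal, and it dominates for kernels with rapidly growing information gain.

## References

- Agarwal, A., Henaff, M., Kakade, S., and Sun, W. (2020). PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*.
- Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., and Schapire, R. (2014). Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*.
- Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Chowdhury, S. R. and Gopalan, A. (2019). Online learning in kernelized Markov decision processes. *AISTATS*.
- Chu, W., Li, L., Reyzin, L., and Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.
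- Curi, S., Berkenkamp, F., and Krause, A. (2020). Efficient model-based reinforcement learning through optimistic policy search and planning. *NeurIPS*.
- Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.
- Flynn, H., Watson, J., Posner, I., and Peters, J. (2026). Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces. arXiv:2603.08287.
- Foster, D. J., Kakade, S., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Ghurye, S. G. and Olkin, I. (1969). Unbiased estimation of some multivariate probability densities and related functions. *Annals of Mathematical Statistics*, 40.
- Hu, H. and Simchi-Levi, D. (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.
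- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. (2020). Information theoretic regret bounds for online nonlinear control. *NeurIPS*.
- Kayal, A., Vakili, S., Toni, L., and Bernacchia, A. (2025). Near-optimal sample complexity in reward-free kernel-based reinforcement learning. *AISTATS*.
- Kolmogorov, A. N. (1950). Unbiased estimates. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 14.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Sidford, A., Wang, M., Wu, X., Yang, L., and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
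- Song, Y. and Sun, W. (2021). PC-MLP: Model-based reinforcement learning with policy cover guided exploration. *ICML*.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.
- Wang, Z., Zhou, D., Lui, J. C. S., and Sun, W. (2025). Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*.
- Zhou, D. and Gu, Q. (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.

## A Related Work

### A.1 Comparison to the Existing Work

The table lists regret bounds for total reward in $[0,1]$.

| Result | Regret |
|---|---|
| Upper bound (Kakade et al., 2020) | $\tilde O(\sqrt{Hd(d+p+H)T})$ |
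| Lower bound from linear bandits, large $A$ | $\Omega(d\sqrt T)$ |
| **Upper bound (this work)** | $\tilde O(\sqrt{dT\min\{d,H\log A\}}+H^3d^3)$ |
| **Lower bound (this work)** | $\Omega(\sqrt{dT\min\{d,H\log A\}})$ |

Kayal et al. (2025) study the sample complexity of reward-free RL. They assume that transition densities lie in a reproducing kernel Hilbert space, so that $PV$ is linear in the features, and they impose a closure property on value functions. The KNR need not have either property. We take from them the principle of paying extra episodes for unbiased samples, and the dedication of episodes to single steps, which we use for the coarse models.

Foster et al. (2021) and Wang et al. (2025) give bounds for general model classes, the latter without polynomial dependence on the horizon. Their model-based bounds involve the logarithmic size of the class, which is of order $dp$ here.

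### A.2 Literature Review

Chowdhury and Gopalan (2019) and Curi et al. (2020) analyze kernel dynamics under Lipschitz conditions, and Flynn et al. (2026) study posterior sampling under a Gaussian process prior. Song and Sun (2021) use policy covers to obtain sample complexity bounds for the KNR. Lattimore (2023) and Hu and Simchi-Levi (2026) show that unrestricted adaptive sampling can force wider kernel confidence intervals.

Several of our ingredients are known:

- Reducing the variance of a fitted Gaussian to remove bias goes back to Kolmogorov (1950); see also Ghurye and Olkin (1969).
- The weights in Algorithm 1 are a batched form of the decorrelation method of Deshpande et al. (2018).
- Evaluating a reference value accurately and a correction coarsely follows Sidford et al. (2018). The total variance argument follows Azar et al. (2017).
- The exploration phase combines policy covers (Agarwal et al., 2020), exploration weighted by estimated gaps (Agarwal et al., 2014; Foster et al., 2021), and down-weighting of uncertain samples (Zhou and Gu, 2022).
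- The lower bound embeds the hypercube construction for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24), with independent blocks as in Chu et al. (2011).

## B Proof of Theorem 1 and Corollary 1

For $t\in[0,1]$, let $(T_tf)(x)=\mathbb Ef(tx+\sqrt{1-t^2}\,\xi)$ with $\xi\sim\mathcal N(0,I_p)$. Norms of functions are taken under the standard Gaussian measure. We use three standard facts, valid in every dimension (Nelson, 1973; O'Donnell, 2014, Chapter 11):

- $T_sT_t=T_{st}$;
- $\|T_tf\|_2\le t\|f\|_2$ if $f$ has mean zero;
- $\|T_tf\|_q\le\|f\|_2$ if $q\ge2$ and $t\le(q-1)^{-1/2}$.

If $\iota u^2>1$, then (6) is trivial. If $u=0$, then (5) gives $\hat P(\cdot|z)=P(\cdot|z)$. So assume $0<\iota u^2\le1$. Writing $T_u=T_{1/\sqrt\iota}\,T_{u\sqrt\iota}$, we obtain for every mean-zero $f$

$$\|T_uf\|_\iota\le u\sqrt\iota\,\|f\|_2. \tag{7}$$

**Step 1: The completed error is Gaussian.** Let $\bar\zeta_i=\zeta_i\mathbf 1\{\sum_{j\le i}\zeta_j^2\le u^2\}$. These weights are $\mathcal F_{i-1}$-measurable and equal $\zeta_i$ under (5). Put $X=\sum_i\bar\zeta_i\xi_i$ and $\rho^2=\sum_i\bar\zeta_i^2\le u^2$. Let $\xi'$ be a standard Gaussian vector independent of $\mathcal F_n$, and set

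$$G=\big(X+\sqrt{u^2-\rho^2}\,\xi'\big)/u.$$

For $t\in\mathbb R^p$, each factor $\exp(\mathrm i\bar\zeta_it^\top\xi_i+\bar\zeta_i^2\|t\|^2/2)$ is bounded and has conditional mean one given $\mathcal F_{i-1}$. Hence

$$\mathbb E e^{\mathrm iut^\top G}=e^{-u^2\|t\|^2/2}\,\mathbb Ee^{\mathrm it^\top X+\rho^2\|t\|^2/2}=e^{-u^2\|t\|^2/2}.$$

Thus $G\sim\mathcal N(0,I_p)$.

**Step 2: The error due to noise.** Let $P^0=\mathcal N(W\phi(z)+X,(1-\rho^2)I_p)$. For bounded $f$, put $\bar f(x)=f(W\phi(z)+x)-[Pf](z)$. Since $(u^2-\rho^2)+(1-u^2)=1-\rho^2$,

$$P^0f-[Pf](z)=\mathbb E\big[(T_u\bar f)(G)\,\big|\,\mathcal F_n\big].$$

By Jensen's inequality, Step 1 and (7), the $L^\iota$ norm of this variable is at most $u\sqrt{\iota[\mathbb Vf](z)}$. By Markov's inequality, with probability at least $1-e^{-\iota}$,

$$|P^0f-[Pf](z)|\le e\,u\sqrt{\iota[\mathbb Vf](z)}.$$

Apply this to $g=V-[PV](z)$ and to $g^2$. Write $v=[\mathbb VV](z)$. Since $|g|\le1$, the variance of $g^2$ is at most $v$. With probability at least $1-2e^{-\iota}$, therefore,

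$$|P^0g|\le eu\sqrt{\iota v},\qquad P^0g^2\le v+eu\sqrt{\iota v}\le\big(\sqrt v+\tfrac e2u\sqrt\iota\big)^2. \tag{8}$$

**Step 3: The error due to the shift.** Under (5), the distributions $\hat P(\cdot|z)$ and $P^0$ have the same covariance. Their means differ by $W(\sum_i\zeta_i\phi_i-\phi(z))$, which has norm at most $u$. As $\rho^2\le u^2\le1/2$,

$$\chi^2(\hat P\,\|\,P^0)\le e^{u^2/(1-\rho^2)}-1\le4u^2.$$

The Cauchy–Schwarz inequality gives $|\hat Pg-P^0g|\le2u\sqrt{P^0g^2}$. Combining this with (8) and using $\iota\ge2$,

$$|\hat Pg|\le(e\sqrt\iota+2)u\sqrt v+e\sqrt\iota\,u^2\le5u\sqrt{\iota v}+2\iota u^2.\qquad\blacksquare$$

**Proof of Corollary 1.** We have $5u\sqrt{\iota v}\le\eta v+25\iota u^2/(4\eta)$ and $2\iota u^2\le2\iota u^2/\eta$. The error is also at most one, because $\hat P$ is a probability distribution. $\blacksquare$

## C Proof of Theorem 2 and Corollary 2

In the analysis we let all epochs run to completion and then play the final policy for $T$ more episodes. This can only increase the regret.

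Let $L$ be the number of epochs, which is deterministic. If $L\ge1$, applying (2) to the last epoch gives $1000JK2^{L-1}\le T$. From this and (2),

$$JKL\le T/1000,\qquad L\le\log_2T,\qquad 1/T\le\alpha\epsilon/40\ \text{ in every epoch}. \tag{9}$$

**Step 1: A high-probability event.** We first record a form of the matrix Chernoff bound.

**Lemma 1.** Fix $\Lambda\succ0$. Let $Y$ be a sum of independent $d\times d$ matrices $X_i$ with $0\preceq X_i\preceq H\Lambda$. With probability at least $1-2de^{-\iota}$,

$$\pm(Y-\mathbb EY)\preceq0.1\,\mathbb EY+30H\iota\Lambda. \tag{10}$$

*Proof.* Theorem 1.1 of Tropp (2012) implies the following. If a sum of independent positive semidefinite matrices of norm at most $\beta$ has mean $I$, its eigenvalues lie in $[0.9,1.1]$ with probability at least $1-2d\,e^{-1/(300\beta)}$. Add $300\iota$ deterministic summands $H\Lambda$ to $Y$, and conjugate by $(\mathbb EY+300H\iota\Lambda)^{-1/2}$. The cited bound then applies with $\beta=1/(300\iota)$. $\square$

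By (3), $\omega\phi\phi^\top\preceq\Lambda$, and $\Lambda$ only increases within an epoch. So the matrix $\sum_h\omega(z_h)\phi(z_h)\phi(z_h)^\top$ of an episode, formed with the weight function of its entry or pilot, is at most $H\Lambda$.

Next we define the points at which a confidence interval fails. At step $h$, the algorithm uses the following pairs of a model and a function:

- $(\hat P_h,U_{h+1})$ in each exploration round;
- $(\tilde P,V_{h+1})$ and $(\hat P_h,(1+F_{h+1})/2)$ in each planning phase.

Each function takes values in $[0,1]$ and is determined before the data of its model are collected. Let $\chi_h(z)=1$ if, for some such pair in some epoch, (5) holds at $z$ with $u=3\sigma(z)/\sqrt m$ while (6) fails. Here $m$ and $\sigma$ are those of the corresponding call to Algorithm 1. Otherwise let $\chi_h(z)=0$. There are at most $(K+2)L\le T/2$ pairs for each $h$. Theorem 1, applied conditionally on the past of each call, gives $\mathbb E\chi_h(z)\le Te^{-\iota}$ for each fixed $z$.

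Let $\mathcal E$ be the event that the following three statements hold.

- **(E1)** Inequality (10), with the current $\Lambda$, holds for the episodes of every group $I_j$ in every call to Algorithm 1. It also holds for the first $N'$ episodes of every pilot, for all $N'\le HT$. For this purpose we view a pilot as a prefix of an infinite i.i.d. sequence.
- **(E2)** Every pilot with $w[\pi]>0$ has length $N\le3m_1/w[\pi]$.
- **(E3)** Every policy satisfies $\chi[\pi]\le1/T$.

By (9), there are at most $HT$ groups and $HT^2$ pilot prefixes. So (E1) fails with probability at most $4dHT^2e^{-\iota}$.

For (E2), the variable $\frac1H\sum_hw(z_h)$ lies in $[0,1]$. Its sum over $\lceil2m_1/w[\pi]\rceil\le3m_1/w[\pi]$ episodes has mean at least $2m_1/H$. By the Chernoff bound, this sum is below $m_1/H$ with probability at most $e^{-m_1/(4H)}\le e^{-\iota}$. So (E2) fails with probability at most $Te^{-\iota}$.

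For (E3), we have two bounds that hold simultaneously for all $\pi$. First, $\chi[\pi]\le A^H\chi[\mathrm{unif}]$, where $\mathrm{unif}$ picks actions uniformly at random. Second, $\chi_h(z)$ depends on $z$ only through $\phi(z)$, so $\chi[\pi]$ is at most the sum of $\chi_h$ over all steps and feature values. One of these two upper bounds has expectation at most $\mathcal CHTe^{-\iota}$. By Markov's inequality, (E3) fails with probability at most $\mathcal CHT^2e^{-\iota}$.

Altogether $\Pr[\mathcal E]\ge1-\delta$. The remaining steps take place on $\mathcal E$.

**Step 2: Accurate estimates.** The Bellman residual of an estimate is $\ell_h=Q_h-r_h-PV_{h+1}$. We call $Q$ *$\epsilon$-accurate* if

$$|\ell|[\pi]\le\tfrac1{20}\big(\epsilon+\operatorname{gap}(\pi)\big)\quad\text{for all }\pi.$$

The initial estimate $Q=0$ is $20$-accurate. Define $D(\pi)=\epsilon+\Delta[\pi]$ and $v_h=\mathbb VV_{h+1}$.

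**Lemma 2.** If $Q$ is $\epsilon$-accurate and $\epsilon\le20$, then every policy satisfies

$$0.9\big(\epsilon+\operatorname{gap}(\pi)\big)\le D(\pi)\le1.1\big(\epsilon+\operatorname{gap}(\pi)\big),\qquad v[\pi]\le7.$$

In particular, the greedy policy of $Q$ has gap at most $\epsilon$.

*Proof.* Summing the identity $V_h=\Delta_h+\ell_h+r_h+PV_{h+1}$ along $\pi$ gives

$$V_1(s_1)=\Delta[\pi]+\ell[\pi]+r[\pi]. \tag{11}$$

Let $x=V_1(s_1)-r[\pi^\star]$, so that $\Delta[\pi]-\operatorname{gap}(\pi)=x-\ell[\pi]$. Taking $\pi=\pi^\star$ gives $x\ge-\epsilon/20$. Taking the greedy policy, for which $\Delta[\pi]=0$, gives $x\le\epsilon/20$. Hence $|\Delta[\pi]-\operatorname{gap}(\pi)|\le0.1(\epsilon+\operatorname{gap}(\pi))$ for every $\pi$.

For the variance, shifting the index and using $V_{H+1}=0$ gives

$$v[\pi]\le\mathbb E_\pi\sum_h\big(V_h(s_h)^2-[PV_{h+1}](z_h)^2\big)\le2\big(\Delta[\pi]+|\ell|[\pi]+r[\pi]\big).$$

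By (11), this is at most $2+4|\ell|[\pi]\le7$. $\square$

In Steps 3–5 we fix an epoch and assume that its initial estimate is $\epsilon$-accurate.

**Step 3: Accuracy of the models.** We call a cover *regular* if it has at most $K$ entries, each satisfying

$$n\le\frac{22}{\alpha\epsilon},\qquad n\operatorname{gap}(\pi)\le\frac{25}\alpha,\qquad N\le HT. \tag{12}$$

**Lemma 3.** For a regular cover, $\log\det(\Lambda/\lambda)\le\gamma$. Moreover, every call with $m\in\{m_0,m_\epsilon\}$ satisfies (5) at every $z$, with $u=3\sigma(z)/\sqrt m$.

*Proof.* We have $\Lambda/\lambda=I+B^2m_\epsilon\sum_k\hat\Sigma_k$. The matrix $m_\epsilon\sum_k\hat\Sigma_k$ is a nonnegative combination of matrices $\phi\phi^\top$. Its total weight is at most $m_\epsilon H\sum_kn_k\le HT$, by (12) and (2). With (1), this proves the first claim. It also gives $\|\Lambda\|/\lambda\le1+B^2HT\le4^J$.

Let $\Sigma_k=n_k\mathbb E_{\pi^k}\sum_h\omega_k\phi\phi^\top$ and $\Sigma=\sum_k\Sigma_k$. A pilot has $N\ge m_1/H$, so $n/N\le2H/m_1$. Multiplying (10) by $n/N$ gives

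$$\pm(\hat\Sigma_k-\Sigma_k)\preceq0.1\Sigma_k+\frac{\Lambda}{10K}.$$

Summing over $k$, we get $\pm(\Lambda-\lambda I-\Sigma)\preceq0.1\Sigma+0.1\Lambda$, and hence $\Sigma\preceq\frac{11}9\Lambda$. Dividing (10) for the group $I_j$ by $m\ge m_0$ gives

$$\pm(\hat\Lambda_j-\lambda I-\Sigma)\preceq0.1\Sigma+0.1\Lambda.$$

Therefore $\pm(\hat\Lambda_j-\Lambda)\preceq0.2\Sigma+0.2\Lambda\preceq\Lambda/2$. The recursion for $y_j$ then yields $\|y_j\|_{\Lambda^{-1}}\le2^{-j}\sigma(z)$.

Since $\kappa_i^2\le\kappa_i$ and $\hat\Lambda_j\preceq\frac32\Lambda$,

$$\|\zeta\|^2\le\frac3{2m}\sum_{j=1}^J\|y_{j-1}\|^2_{\Lambda^{-1}}\le\frac{2\sigma^2(z)}m.$$

Also, $\sum_{i\in I_j}\zeta_i\phi_i=y_{j-1}-y_j-\lambda\Lambda^{-1}y_{j-1}$. Summing over $j$,

$$\Big\|\phi(z)-\sum_i\zeta_i\phi_i\Big\|=\Big\|y_J+\lambda\Lambda^{-1}\sum_{j=0}^{J-1}y_j\Big\|\le\big(2^{-J}\sqrt{\|\Lambda\|}+2\sqrt\lambda\big)\sigma(z)\le3\sqrt\lambda\,\sigma(z).$$

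Finally, $B\sqrt\lambda\le1/\sqrt m$. $\square$

Define $b=\min\{1,H\sigma^2\}$, so that $b/H\le w\le b$. We apply Corollary 1 with $\eta=\alpha$ to the coarse models and with $\eta=c\epsilon$ to the accurate one. For a regular cover, at every $z$ with $\chi_h(z)=0$, this gives

$$|(\hat P_h-P)U_{h+1}|\le\alpha PU_{h+1}+w, \tag{13}$$

$$|(\hat P_h-P)F_{h+1}|\le\alpha P|F_{h+1}|+2w,\qquad |(\tilde P-P)V_{h+1}|\le c\epsilon\,v_h+b. \tag{14}$$

Here we used that $\mathbb Vf\le P|f|$ when $|f|\le1$.

**Step 4: The exploration phase.**

**Lemma 4.** The cover remains regular, and Algorithm 3 stops at its line 3. For the final cover, $b[\pi]\le2cD(\pi)$ for every policy $\pi$.

*Proof.* The empty cover is regular. Consider a round that starts with a regular cover. We use (13) where $\chi_h=0$, and $0\le U_{h+1}\le1$ elsewhere, to get

$$w-\alpha\Delta_h+PU_{h+1}-\chi_h\ \le\ S_h\ \le\ 5w-\alpha\Delta_h+(1+4\alpha)PU_{h+1}+2\chi_h. \tag{15}$$

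Suppose that the round does not stop. Unroll the upper bound in (15) along the greedy policy $\pi$. Since $(1+4\alpha)^H\le1.2$,

$$\alpha\epsilon<U_1(s_1)\le6w[\pi]+3\chi[\pi]-\alpha\Delta[\pi].$$

By (E3) and (9), $\chi[\pi]\le\alpha\epsilon/40$. Hence $w[\pi]\ge\alpha D(\pi)/7$, and (E2) gives $N\le21m_1/(\alpha D(\pi))$. Lemma 2 gives $D(\pi)\le24\le1/\alpha$, so

$$n\le\frac{22}{\alpha D(\pi)}.$$

As $D(\pi)\ge\epsilon$ and $D(\pi)\ge0.9\operatorname{gap}(\pi)$, the first two conditions in (12) hold. The third follows from $m_1\le HKm_0$ and (2). The enlarged cover is therefore regular.

The stopping rule of the pilot ensures $\operatorname{tr}(\Lambda^{-1}\hat\Sigma)\ge nm_1/N\ge1$. So each new entry at least doubles $\det\Lambda$. With $K$ entries we would have $\log\det(\Lambda/\lambda)\ge K\log2>\gamma$, contradicting Lemma 3. Thus some round stops.

In that round, we claim that for every $\pi$, $h$ and $s$,

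$$U_h(s)\ge\mathbb E_\pi\Big[\sum_{j\ge h}\big(b/H-\alpha\Delta_j-\chi_j\big)(z_j)\,\Big|\,s_h=s\Big].$$

The right side is at most one. By backward induction and the lower bound in (15), it is also at most $S_h(s,\pi_h(s))$. This proves the claim. Since $U_1(s_1)\le\alpha\epsilon$, we obtain $b[\pi]/H\le\alpha D(\pi)+\chi[\pi]\le2\alpha D(\pi)$. $\square$

**Step 5: The planning phase.**

**Lemma 5.** The output $Q'$ is $\epsilon/2$-accurate.

*Proof.* Let $\ell'$ be its Bellman residual, and put $\theta_h=c\epsilon v_h+3b+\chi_h$. By Lemmas 2 and 4, (E3) and (9), every policy satisfies

$$\theta[\pi]\le14cD(\pi),\qquad|\ell|[\pi]\le D(\pi)/18. \tag{16}$$

Since $PV'_{h+1}\in[0,R_{h+1}]$, the projection in Algorithm 2 does not increase the error, and $|\ell'_h|\le1$. Thus (14) gives, at every $z$,

$$|\ell'_h|\le\theta_h+\alpha P|F_{h+1}|. \tag{17}$$

It remains to bound $F$. From the definitions,

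$$F_h(s)=\max_a\big[\ell_h'-\ell_h-\Delta_h+PF_{h+1}\big](s,a).$$

We bound this from above using (17). We bound it from below using (17) at an action with $\Delta_h=0$. Together these give

$$|F_h(s)|\le\max_a\big[\,|\ell_h|+\theta_h-\Delta_h+(1+\alpha)P|F_{h+1}|\,\big](s,a).$$

Let $\bar\pi$ attain these maxima. Fix $\pi$ and $h$, and let $\pi'$ follow $\pi$ before step $h$ and $\bar\pi$ from step $h$ on. Unrolling the last inequality, with $(1+\alpha)^H\le2$,

$$\mathbb E_\pi|F_h(s_h)|\le\mathbb E_{\pi'}\sum_{j\ge h}\big(2|\ell_j|+2\theta_j-\Delta_j\big)(z_j)\le2|\ell|[\pi']+2\theta[\pi']-\Delta[\pi']+\Delta[\pi].$$

By (16), the first two terms on the right sum to at most $D(\pi')=\epsilon+\Delta[\pi']$. Hence $\mathbb E_\pi|F_h(s_h)|\le D(\pi)$. Summing (17) along $\pi$ and applying Lemma 2,

$$|\ell'|[\pi]\le15cD(\pi)\le33c\big(\epsilon/2+\operatorname{gap}(\pi)\big)\le\tfrac1{20}\big(\epsilon/2+\operatorname{gap}(\pi)\big).\qquad\square$$

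By induction, the estimate is $\epsilon$-accurate at the start of every epoch and when (2) first fails.

**Step 6: Summing the regret.** By (12), one pass has regret at most $25K/\alpha=O(H\gamma)$. Each epoch has three sources of regret.

- There are at most $(K+1)H$ coarse models, each using $Jm_0$ passes. They contribute $O(H^3J\gamma^2\iota)$.
- There are at most $K$ pilots, each with $N\le m_1n$. They contribute $O(H^3\gamma^2\iota)$.
- The accurate model uses $Jm_\epsilon$ passes. It contributes $O(J\gamma\iota(H^2+1/\epsilon))$.

The left side of (2) is $\Theta\big(J\gamma\iota(H^2/\epsilon+1/\epsilon^2)\big)$. Every epoch therefore has $1/\epsilon=O(\sqrt{T/(J\gamma\iota)})$. Since $\epsilon$ halves each time, the terms $J\gamma\iota/\epsilon$ sum to $O(\sqrt{J\gamma\iota T})$.

When (2) fails, the same expression gives $T\epsilon=O(\sqrt{J\gamma\iota T}+H^2J\gamma\iota)$. By Lemma 2, this bounds the regret of the final greedy policy. Adding all contributions and using $L\le\log_2T$ proves Theorem 2. $\blacksquare$

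**Proof of Corollary 2.** Consider the KNR with the same $W$ and the rounded features. These features take at most $N_\phi$ values, span at most $\min\{d,N_\phi\}$ dimensions, and satisfy (1). So Theorem 2 applies to this system.

Each of its transitions is within total variation $\delta/(2HT)$ of the true one. The laws of the two $T$-episode interactions are therefore within $\delta/2$ of each other, and the gaps of any policy in the two systems differ by at most $1/T$. This transfers the bound.

For finite $d$, a volume argument gives $N_\phi\le(1+2BHT/\delta)^d$. Then $\iota=\tilde O(\min\{d,H\log A\})$, $\gamma=\tilde O(d)$ and $J=\tilde O(1)$. $\blacksquare$

## D Proof of Theorem 3

We build a system in which the learner spells out a vector $x\in\{\pm1\}^k$ over several steps and then plays it in one of $M$ linear bandits. Set

$$H_0=\lfloor H/4\rfloor,\qquad k=\min\{\lfloor d/4\rfloor,\ H_0\lfloor\log_2A\rfloor\},\qquad M=\lfloor d/(2k)\rfloor,\qquad\mu=\tfrac12\sqrt{M/T}.$$

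Then $k\ge\frac1{16}\min\{d,H\log_2A\}$, $d/4\le Mk\le d/2$ and $k\mu\le1$. The unknown parameters are $\theta_1,\dots,\theta_M\in\{\pm\mu\}^k$.

**Step 1: States and features.** The state has a signal coordinate $y$ and a register of $k+3$ coordinates. Any other coordinates are pure noise. The register holds a clock, a context in $[M]$, a result bit and $k$ signs.

Let $\tau=\sqrt{8\log(2dHT^3)}$ and $R=H+d$. A register coordinate is read by dividing it by $\tau$ and rounding to the nearest integer in $[-R,R]$. The feature vector, padded with zeros to dimension $d$, is

$$\phi(z)=\frac1{\sqrt2}\Big(\psi(z),\ \frac{q(z)}{R\sqrt{k+3}}\Big).$$

Here $\psi(z)\in\mathbb R^{Mk}$ has norm at most one, and $q(z)\in\{-R,\dots,R\}^{k+3}$ is the next content of the register. Let $\vartheta=\sqrt k\,(\theta_1,\dots,\theta_M)$. Choose $W$ block diagonal, so that the next signal has mean $\vartheta^\top\psi$ and the next register has mean $\tau q$. Then

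$$\|W\|_{\rm op}=\sqrt2\max\{k\mu\sqrt M,\ \tau R\sqrt{k+3}\}\le B.$$

**Step 2: The program.** Initially the clock reads one and all other coordinates are zero. The map $q$ copies the register and advances the clock, capped at $R$. Depending on the clock, the following also happens.

- At step 2, the context is set to $j=\lceil M\Phi(y)\rceil$, where $\Phi$ is the standard normal distribution function.
- At steps $2,\dots,H_0+1$, the action fills the next $\lfloor\log_2A\rfloor$ signs, until all $k$ signs $x$ are written.
- At step $H_0+2$, the vector $\psi$ equals $x/\sqrt k$ in block $j$ and zero elsewhere. At all other steps, or if the register is malformed, $\psi=0$.
- At step $H_0+3$, the result bit is set to $\mathbf 1\{y>0\}$.

The reward is $1/H$ whenever the result bit reads one, and zero otherwise.

Consider the ideal system in which the register is always read correctly, and drive both systems with the same noise. They agree over all $T$ episodes except with probability $2dHTe^{-\tau^2/8}=T^{-2}$. The expected total reward of any learner or policy thus differs by at most $1/T$ between them.

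In the ideal system, the context is uniform and independent of the past. The expected return given $j$ and $x$ is

$$\frac{H-H_0-3}{H}\,\Phi(\theta_j^\top x),$$

where the prefactor is at least $3/8$. A policy that knows $\theta$ can write $x=\operatorname{sign}\theta_j$. Since $\Phi'\ge0.24$ on $[-1,1]$, each wrong sign costs at least $\frac38\cdot0.24\cdot2\mu=0.18\mu$ relative to this policy.

**Step 3: Testing a sign.** Draw all signs of $\theta$ independently and uniformly. Flipping coordinate $i$ of $\theta_j$ affects one observation in each episode with context $j$, by shifting its mean by $2\mu$. The expected number of such episodes is at most $T/M$. The Kullback–Leibler divergence between the two ideal interactions is therefore at most $2\mu^2T/M=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Given that an episode has context $j$, its vector $x$ is a randomized function of the earlier episodes, and the randomization does not depend on $\theta$. Averaged over $\theta$, each sign is thus wrong with probability at least $1/4$. It follows that for some $\theta$, the regret in the true system satisfies

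$$\mathbb E\,\mathcal R(T)\ge0.045\,Tk\mu-\frac2T\ge0.01\sqrt{dkT}-\frac2T\ge\frac1{500}\sqrt{dT\min\{d,H\log_2A\}}.$$

The last inequality uses $d\ge12$ and $T\ge144$. $\blacksquare$
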